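\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sd}{sd}

\title{\bf Random Zeroth-Order Minimisation of Polyak-\L{}ojasiewicz Functions:\\ Short Proofs Without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds of Farzin and Shames for minimising Polyak-\L{}ojasiewicz (PL) functions with a Gaussian zeroth-order oracle are revisited. Both bounds are derived, in stronger form, from Taylor's inequality and one elementary Gaussian identity. In the unconstrained case, neither a smoothed function nor an estimate of the bias or variance of the oracle is needed, and the residual error drops from cubic to quadratic in the dimension. In the constrained case, the bound is shown to hold at every feasible point, so the iteration need not be analysed. An exactly solvable example shows that the quadratic dependence is sharp.
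\end{abstract}

\section{Introduction}
Zeroth-order (ZO) methods minimise a cost function using its values alone. One of the simplest, analysed by Nesterov and Spokoiny \cite{NS}, draws a Gaussian direction, measures a difference quotient along it, and moves against the measured slope. Its usual analysis regards this move as a stochastic gradient step for a smoothed function $f_\mu$, and then transfers the conclusion to the cost $f$.

The Polyak-\L{}ojasiewicz (PL) inequality goes back to \cite{Polyak}, and its proximal version to \cite{KNS}. In \cite{FS}, Farzin and Shames bounded the mean optimality gap of the Gaussian method under each of these conditions. Their unconstrained argument rests on four results of \cite{NS}: the smoothness of $f_\mu$, a formula for $\nabla f_\mu$, a second-moment bound for the oracle in terms of $\nabla f_\mu$, and a comparison of $\nabla f_\mu$ with $\nabla f$. Their constrained argument also uses a perturbed proximal PL inequality and a stability estimate for projected steps.

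Several works apply the descent inequality to $f$ itself. In \cite{AS}, Ajalloeian and Stich proved a general PL theorem for biased stochastic gradients. Inserting bias and second-moment estimates from \cite{NS}, they obtained linear convergence of the Gaussian method up to an error cubic in the dimension. This is the shortest earlier route we know to a bound of this kind under the hypotheses of \cite{FS}. Orthogonal random directions were treated under the PL condition in \cite{Kozak}. The Gaussian method was analysed under additional trace conditions on the Hessian in \cite{Akiyama} and \cite[Appendix B.7]{Peng}. The calculation closest to ours is due to Ye \cite[Lemma 1]{Ye}, for central differences and strongly convex costs. There, as in the proof of \cite[Theorem 4]{NS}, the difference quotient is split into a directional derivative and a scalar remainder. Descent is then estimated along each sample path, using a step size inversely proportional to the squared length $\|u\|^2$ of the sampled direction.

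The purpose of this note is to give short, self-contained proofs of both theorems of \cite{FS}. For the unconstrained theorem, we borrow the scalar splitting and observe that no normalisation of the step is needed. The factor $\|u\|^2$ multiplies only a sum of two nonnegative homogeneous polynomials, of degrees two and four, so in expectation it costs at most $n+4$ in dimension $n$. This one fact replaces the smoothing results used in \cite{FS}, as well as the bias--variance decomposition and the two imported estimates used in \cite{AS}. For the constrained theorem, we observe that the variance of the oracle already controls the gradient, and hence the optimality gap.

Section~\ref{sec:prelim} collects the two tools, and Section~\ref{sec:prob} states the problems and the bounds to be proved. The proofs are in Section~\ref{sec:main}. An example follows in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

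\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm, $u\sim\mathcal{N}(0,I_n)$, and $E_u$ is the expectation over $u$. For $f:\R^n\to\R$ and $\mu>0$, the random oracle is\footnote{The oracle in \cite{FS} carries a matrix $B$; the Euclidean norm and the density proportional to $e^{-\|u\|^2/2}$ used there correspond to $B=I_n$. The general setting of \cite{NS}, with norm $\langle Bx,x\rangle^{1/2}$ and step $-hB^{-1}g_\mu$, reduces to this one in the coordinates $B^{1/2}x$.}
\[
g_\mu(x)=\frac{f(x+\mu u)-f(x)}{\mu}\,u .
\]

\begin{definition}[$C^{1,1}$ Functions]
We write $f\in C^{1,1}$, with constant $L>0$, if $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{definition}

\begin{rem}
Integrating $\nabla f$ along the segment from $x$ to $y$ gives Taylor's inequality
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2 .
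\end{equation}
\end{rem}

\begin{definition}[PL Functions \cite{Polyak}]
A differentiable $f$ with minimum value $f^\ast$ is PL, with constant $l>0$, if
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^2\ge 2l\,(f(x)-f^\ast)\qquad\text{for all }x\in\R^n .
\end{equation}
\end{definition}

\begin{definition}[Proximal PL Functions \cite{KNS}]
Let $\X\subset\R^n$ be compact and convex, let $f\in C^{1,1}$, and let $f^\ast=\min_\X f$. Then $f$ is proximal PL on $\X$, with constant $l>0$, if
\begin{equation}\label{eq:PPL}
L\max_{z\in\X}\Big\{\langle\nabla f(x),x-z\rangle-\frac L2\|z-x\|^2\Big\}\ge l\,(f(x)-f^\ast)\qquad\text{for all }x\in\X .
\end{equation}
\end{definition}
This is \cite[Definition 3]{FS}, written out for the sum of $f$ and the indicator function of $\X$. Our second tool is a classical Gaussian identity.

\begin{lemma}\label{lm:gauss}
If $q$ is a homogeneous polynomial of degree $j$ on $\R^n$, then $E_u[\|u\|^2q(u)]=(n+j)\,E_u[q(u)]$.
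\end{lemma}
\begin{proof}
By linearity, let $q(u)=u_1^{m_1}\cdots u_n^{m_n}$. A standard normal variable satisfies $E[z^{m+2}]=(m+1)E[z^m]$, by integration by parts. Hence $E_u[u_i^2q]=(m_i+1)E_u[q]$. Sum over $i$.
\end{proof}

For $f\in C^{1,1}$ and a fixed $x$, inequality \eqref{eq:taylor} with $y=x+\mu u$ says that
\begin{equation}\label{eq:split}
g_\mu(x)=(a+r)\,u,\qquad a:=\langle\nabla f(x),u\rangle,\qquad |r|\le\rho:=\frac{\mu L}{2}\|u\|^2 .
\end{equation}
Here $a^2$ and $\rho^2$ are homogeneous polynomials in $u$, of degrees $2$ and $4$. Since $E_u\|u\|^4=n(n+2)$ by Lemma~\ref{lm:gauss}, their means are
\begin{equation}\label{eq:means}
E_u[a^2]=\|\nabla f(x)\|^2,\qquad E_u[\rho^2]=\tfrac14\mu^2L^2n(n+2).
\end{equation}

\section{Problems of Interest}\label{sec:prob}
The first problem is
\begin{equation}\label{eq:P1}
\min_{x\in\R^n}f(x),
\end{equation}
where $f\in C^{1,1}$ satisfies \eqref{eq:PL}. Starting from a given $x_0$, and drawing an independent direction at each step, the method $\mathrm{RS}_\mu$ sets
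\[
x_{k+1}=x_k-h\,g_\mu(x_k).
\]
Write $\Phi_k=E[f(x_k)]$. The assertion of \cite[Theorem 1]{FS} is that, for $h=\frac1{4(n+4)L}$ and every $N\ge0$,
\begin{equation}\label{eq:FS1}
\frac1{N+1}\sum_{k=0}^N(\Phi_k-f^\ast)\le\frac{8(n+4)L}{l}\left[\frac{f(x_0)-f^\ast}{N+1}+\frac{3\mu^2(n+4)L}{32}\right]+\frac{\mu^2L^2(n+6)^3}{4l}.
\end{equation}

The second problem is
\begin{equation}\label{eq:P2}
\min_{x\in\X}f(x),
\end{equation}
where $\X$ is compact and convex with diameter $d_x$, and $f\in C^{1,1}$ satisfies \eqref{eq:PPL}. Starting from $x_0\in\X$, the method $\mathrm{RSc}_\mu$ sets
\[
x_{k+1}=\mathrm{Proj}_\X\big(x_k-h\,g_\mu(x_k)\big).
\]
Let $\sigma(x)=(E_u\|g_\mu(x)-E_u[g_\mu(x)]\|^2)^{1/2}$, and let $\sigma_k$ be any numbers with $\sigma(x_k)\le\sigma_k$ almost surely. (In \cite{FS}, the mean $E_u[g_\mu(x)]$ appears as $\nabla f_\mu(x)$.) The assertion of \cite[Theorem 2]{FS} is that, for $h=1/L$ and every $N\ge0$,
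\begin{equation}\label{eq:FS2}
\frac1{N+1}\sum_{k=0}^N(\Phi_k-f^\ast)\le\frac Ll\,\frac{f(x_0)-f^\ast}{N+1}+\frac{\mu d_xL^2(n+3)^{3/2}}{2l}+\frac1{l(N+1)}\sum_{k=0}^N\big(Ld_x\sigma_k+\sigma_k^2\big).
\end{equation}

\section{Main Results}\label{sec:main}
We now prove \eqref{eq:FS1} and \eqref{eq:FS2}, using only Section~\ref{sec:prelim}.

\subsection{Unconstrained Problem}

\begin{theorem}\label{thm:1}
Apply $\mathrm{RS}_\mu$ to problem \eqref{eq:P1} with $h=\frac1{4(n+4)L}$. For every $N\ge0$,
\begin{equation}\label{eq:main1}
\frac1{N+1}\sum_{k=0}^N(\Phi_k-f^\ast)\le\frac{8(n+4)L}{l}\,\frac{f(x_0)-f^\ast}{N+1}+\delta,\qquad \delta:=\frac{3\mu^2L^2n(n+2)}{8l}.
\end{equation}
In particular, \eqref{eq:FS1} holds.
\end{theorem}
\begin{proof}
Fix $x$ and, in the notation of \eqref{eq:split}, put $p=a^2+\rho^2$. Then $2|ar|\le a^2+r^2\le p$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:step}
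\frac{f(x-hg_\mu(x))-f(x)}{h}\;\le\;-a(a+r)+\frac{hL}{2}\|u\|^2(a+r)^2\;\le\;-a^2+\frac p2+hL\|u\|^2p .
\end{equation}
Lemma~\ref{lm:gauss}, applied to $a^2$ and to $\rho^2$, shows that the last term has mean at most $hL(n+4)E_u[p]=\frac14E_u[p]$. By \eqref{eq:means} and \eqref{eq:PL}, the right-hand side of \eqref{eq:step} therefore has mean at most
\[
-E_u[a^2]+\tfrac34E_u[p]=-\tfrac14\|\nabla f(x)\|^2+\tfrac3{16}\mu^2L^2n(n+2)\le-\tfrac l2\,\big(f(x)-f^\ast-\delta\big).
\]
The direction drawn at step $k$ is independent of $x_k$. We may thus take $x=x_k$ and average over $x_k$, which yields
\begin{equation}\label{eq:rec}
\Phi_{k+1}\le\Phi_k-\frac{hl}{2}\,(\Phi_k-f^\ast-\delta).
\end{equation}
All $\Phi_k$ are finite, by induction and $f\ge f^\ast$. Summing \eqref{eq:rec} over $k=0,\dots,N$ and using $\Phi_{N+1}\ge f^\ast$ proves \eqref{eq:main1}.

Finally, \eqref{eq:main1} and \eqref{eq:FS1} have the same first term, and the second term of \eqref{eq:FS1} is $3\mu^2L^2(n+4)^2/(4l)\ge\delta$.
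\end{proof}

\begin{rem}[$\mathrm{RS}_\mu$ Complexity and Parameter Selection]\label{rem:rate}
If $f$ is not constant, then $l\le L$ by Lemma~\ref{lm:lL} in the appendix. So $0<hl/2<1$, and iterating \eqref{eq:rec} gives
\[
\Phi_N-f^\ast\le\Big(1-\frac{l}{8(n+4)L}\Big)^N(f(x_0)-f^\ast)+\delta .
\]
For $0<\epsilon<f(x_0)-f^\ast$, it follows that $\Phi_N-f^\ast\le\epsilon$ whenever
\[
\mu\le\frac{\sqrt{l\epsilon}}{(n+1)L}\qquad\text{and}\qquad N\ge\frac{8(n+4)L}{l}\log\frac{2(f(x_0)-f^\ast)}{\epsilon}.
\]
\end{rem}

A linear rate of this order was already obtained in \cite{AS}. The residual error there and in \eqref{eq:FS1} has order $n^3\mu^2L^2/l$. Theorem~\ref{thm:1} shows that the cubic term of \eqref{eq:FS1} can be deleted.

\subsection{Constrained Problem}
For a linear function, the oracle has variance exactly $(n+1)\|\nabla f\|^2$. This known fact was used in \cite{BCCS} to bound from below the number of samples needed to estimate a gradient. Here it serves to bound the gradient from above.

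\begin{theorem}\label{thm:2}
In problem \eqref{eq:P2}, every $x\in\X$ satisfies
\begin{equation}\label{eq:main2}
f(x)-f^\ast\le\frac{Ld_x}{l\sqrt{n+1}}\Big(\sigma(x)+\frac{\mu L}{2}(n+2)^{3/2}\Big).
\end{equation}
In particular, \eqref{eq:FS2} holds.
\end{theorem}
\begin{proof}
Dropping the quadratic term in \eqref{eq:PPL} gives $l(f(x)-f^\ast)\le Ld_x\|\nabla f(x)\|$. It remains to bound the gradient.

The standard deviation $\sd(Y)=(E_u\|Y-E_uY\|^2)^{1/2}$ is a seminorm on square-integrable random vectors. By Lemma~\ref{lm:gauss}, \eqref{eq:means}, and $E_u[au]=\nabla f(x)$,
\begin{align*}
\sd(au)^2&=E_u[\|u\|^2a^2]-\|\nabla f(x)\|^2=(n+1)\|\nabla f(x)\|^2,\\
\sd(ru)^2&\le E_u[\|u\|^2\rho^2]=\tfrac14\mu^2L^2n(n+2)(n+4)\le\tfrac14\mu^2L^2(n+2)^3 .
\end{align*}
Since $au=g_\mu(x)-ru$, the triangle inequality gives
\[
\sqrt{n+1}\,\|\nabla f(x)\|\le\sigma(x)+\frac{\mu L}{2}(n+2)^{3/2},
\]
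which proves \eqref{eq:main2}. Every $x_k$ lies in $\X$, so
\[
\Phi_k-f^\ast\le\frac{Ld_x\sigma_k}{l}+\frac{\mu d_xL^2(n+3)^{3/2}}{2l}.
\]
Averaging over $k$ gives \eqref{eq:FS2}, whose remaining terms are nonnegative.
\end{proof}

If the bounds $\sigma_k$ are allowed to depend on $x_k$, the same proof gives \eqref{eq:FS2} with the expectation of its right-hand side.

\begin{rem}[$\mathrm{RSc}_\mu$ Solution Error Bound]
The proof uses only the feasibility of the iterates, so \eqref{eq:FS2} holds for every step size. For the same reason, \eqref{eq:FS2} does not by itself certify progress. When the $\sigma_k$ are taken from a variance bound valid throughout $\X$, every feasible point already meets the stated accuracy.
\end{rem}

\section{An Exactly Solvable Example}\label{sec:ex}
On quadratics, forward differences are known to leave a residual error of order $\mu^2$; see, e.g., \cite[Appendix B.1]{Song}. We compute this error in the simplest case in order to test Theorem~\ref{thm:1}.

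Let $f(x)=\frac L2\|x\|^2$, so that $f^\ast=0$, $\|\nabla f\|^2=2Lf$, and $l=L$. Then $r=\rho$, and the first inequality in \eqref{eq:step} is an equality. The terms containing $a\rho$ are odd in $u$ and have mean zero. With $h=\frac1{4(n+4)L}$, Lemma~\ref{lm:gauss} and \eqref{eq:means} give
\[
\Phi_{k+1}=\big(1-2hL+(n+2)h^2L^2\big)\Phi_k+\frac{h\mu^2L^2n(n+2)}{32}.
\]
The coefficient of $\Phi_k$ lies in $(0,1)$, and hence
\[
\lim_{k\to\infty}\Phi_k=\frac{\mu^2Ln(n+2)}{32\,\big(2-(n+2)hL\big)}\ge\frac{\delta}{24}.
\]
The averages in \eqref{eq:main1} have the same limit. Thus, for this step size and $l=L$, the residual $\delta$ is sharp within a factor of $24$ in every dimension.

\section{Conclusion and Future Research Directions}\label{sec:conc}
Both error bounds of \cite{FS} were obtained from Taylor's inequality and Lemma~\ref{lm:gauss}. The unconstrained bound followed by averaging a single scalar inequality, and its residual error was reduced to the sharp order in the dimension. The constrained bound followed from an estimate valid at every feasible point. A natural next step is to seek a bound for the projected method with small step sizes that distinguishes its iterates from arbitrary feasible points and has an equally short proof.

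\section*{Appendix: Auxiliary Lemma}
The following standard fact is used only in Remark~\ref{rem:rate}.
\begin{lemma}\label{lm:lL}
If a nonconstant $f\in C^{1,1}$ satisfies \eqref{eq:PL}, then $l\le L$.
\end{lemma}
\begin{proof}
Choose $x$ with $f(x)>f^\ast$. Taking $y=x-\nabla f(x)/L$ in \eqref{eq:taylor} gives $f(x)-f^\ast\ge\frac1{2L}\|\nabla f(x)\|^2\ge\frac lL(f(x)-f^\ast)$.
\end{proof}

\end{document}
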